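# ACO without Elitism: A Sharp Cooling Threshold for the Ant System on Acyclic Construction Graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Ant Colony Optimization, convergence, cooling schedules, large deviations, noisy optimization, Simulated Annealing.

## 1 Introduction

Ant Colony Optimization (ACO) began with the Ant System of Dorigo, Maniezzo and Colorni [5]. Solutions are encoded as paths, and ants choose paths at random under the guidance of pheromone. The pheromone evaporates, and each ant deposits a new amount that grows with the quality of its path. Is this feedback, by itself, a method of global optimization?

For Simulated Annealing, Hajek [11] answered the corresponding question. That algorithm stores only its current solution. At temperature $c/\log n$, it converges in probability to the optimal set if and only if $c$ is at least the depth of the deepest non-global local minimum. For ACO, three lines of work bear on the question:

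1. Gutjahr [7] proved convergence to an optimum with probability one when the evaporation factor or the lower pheromone bound decreases suitably. See also Stützle and Dorigo [18], and Manthey, van Rhijn, Safari and Vredeveld [14], who weakened the condition on evaporation. These algorithms are *elitist*: they store the best path found so far and reinforce it, so the optimum has to be sampled only once. With noisy costs, the guarantee in [8] uses growing sample sizes, as do those for Simulated Annealing in [2], [10].

2. Without a stored solution, there are results on local optima [15], on deterministic limit dynamics [9], on particular problems [12], [17], and on the stochastically stable states of related learning automata [3].

3. Mori, Shimizu, Hisakado and Nakayama [16] studied an Ant System for a weakly coupled Ising model by a formal diffusion approximation. They obtained a stationary density of Boltzmann type, with half the evaporation factor as temperature, which parallels Wright's formula in population genetics [19]. This suggests an annealing theorem but does not prove one.

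In this paper we prove such a theorem. We consider the Ant System with any fixed number $S\ge1$ of ants, on any acyclic construction graph, with arbitrary path costs in $[0,1]$. No solution is stored. Each ant makes one, possibly noisy, observation $\xi\in[0,1]$ of its cost and deposits an amount proportional to $1-\delta_n\xi$. The lower pheromone bound is of order $1/\log n$, as in [7], and the evaporation factor is $2S\delta_n c/\log n$. Here $\delta_n$ is either of order $(\log n)^{-\alpha}$ with $0<\alpha<1/2$, or a constant that is sufficiently small for the instance and the other parameters.

Let $d^*$ be the depth of the deepest non-global local minimum of the *mean cost* of an ant, viewed as a function of the pheromone. We show:

1. If $c>d^*$, the probability that an ant traverses an optimal path tends to one. With decreasing $\delta_n$, one explicit scheme achieves this on all instances.

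2. If $c<d^*$, the mean cost stays bounded away from the optimal value with positive probability.

3. On bit strings, $d^*$ is at most Hajek's constant for single bit flips, and it can be smaller by an arbitrarily large factor.

To our knowledge, this is the first proof that the Ant System converges to the global optimum of an arbitrary cost function without elitism. As in Hajek's theorem, convergence is in probability. The case $c=d^*$ is not decided.

## 2 The Algorithm

**Definition 2.1.** An *instance* consists of a finite acyclic directed graph $(\mathcal V,\mathcal A)$, with a start node and a terminal node, and a cost function $f:\mathcal W\to[0,1]$. Here $\mathcal W$ is the set of paths from the start node to the terminal node. Parallel arcs are allowed, and every arc lies on some path of $\mathcal W$. The minimum of $f$ is denoted by $f^*$.

We identify a path with its indicator vector in $\mathbb R^{\mathcal A}$. The tail of arc $e$ is $v(e)$. For $u\in\mathbb R^{\mathcal A}$ and a non-terminal node $v$, we write $u_v$ for the sum of $u_e$ over the arcs leaving $v$.

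> Set $\tau_e(1)=1$ for all arcs $e$;
> for iteration $n=1,2,\dots$ {
> &emsp;for ant $s=1,\dots,S$ {
> &emsp;&emsp;construct a path $w^s$, leaving each node $v$ by arc $e$ with probability $\tau_e(n)/\tau_v(n)$;
> &emsp;&emsp;observe a cost $\xi^s\in[0,1]$;
> &emsp;}
> &emsp;update the pheromone by (1);
> }

Each observation is drawn afresh from a distribution that depends only on the path $w^s$ and has mean $f(w^s)$. Exact evaluation is a special case.

**Pheromone update:**
$$\tau_e(n+1)=\max\big((1-\rho_n)\tau_e(n)+\rho_nU_e(n),\ \tau_{min}(n)\big),\qquad U(n)=\frac1S\sum_{s=1}^S(1-\delta_n\xi^s)\,w^s. \tag{1}$$

**Parameter scheme:** With constants $b,c,\kappa>0$ and $0\le\alpha<1/2$, let
$$\delta_n=\frac{\kappa}{(\log n)^{\alpha}},\qquad \rho_n=\frac{2Sc\,\delta_n}{\log n},\qquad \tau_{min}(n)=\frac b{\log n} \tag{2}$$
for all large $n$. All three sequences take values in $(0,1)$, and finitely many initial values are arbitrary. We call $\beta_n=(\log n)/c$ the *inverse temperature*. Thus $\rho_n\beta_n=2S\delta_n$.

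**Remark 1.** Unlike in [7], the arcs open to an ant do not depend on its earlier moves. Any problem whose solutions are strings of fixed length can still be encoded, by a chain of parallel arcs with penalties for infeasible strings. A tour, for example, is described by the positions at which the cities are successively inserted. Visibility values are not used.

## 3 Description by a Mean Cost Landscape

Let $\mathcal P$ be the convex hull of $\mathcal W$, that is, the polytope of unit flows. Let $\mathcal P^\circ$ be the set of its strictly positive elements, and let $\|\cdot\|$ be the $\ell_1$ norm.

If $\tau$ is positive or belongs to $\mathcal P$, let $P_\tau$ be the distribution of the path of an ant guided by $\tau$. We write $P_\tau(e)$ and $P_\tau(v)$ for the probabilities of using $e$ and $v$. The *mean cost* is
$$H(\tau)=E_\tau f.$$
For $x\in\mathcal P$ we have $P_x(e)=x_e$. Each $P_x(w)$ is continuous on $\mathcal P$, because it is at most $\min_{e\in w}x_e$. Also $H(w)=f(w)$ for $w\in\mathcal W$.

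**Definition 3.1.** For $x,y\in\mathcal P$, let $\Gamma(x,y)$ be the least $h$ such that $x$ and $y$ lie in the same connected component of $\{H\le h\}\subset\mathcal P$. The *depth* of the instance is
$$d^*=\max_{w\in\mathcal W}\ \min_{w^*\text{ optimal}}\big(\Gamma(w,w^*)-f(w)\big).$$
A *bottom* is a component of some set $\{H\le h\}$ on which $H$ is constant.

The least $h$ exists because a decreasing intersection of compact connected sets is connected.

If $P_\tau(e)>0$, put $a_e=E_\tau[f\mid e\text{ is used}]-E_\tau[f\mid v(e)\text{ is used}]$. Differentiating $P_\tau(w)=\prod_{e\in w}\tau_e/\tau_{v(e)}$ gives the first of the identities
$$\frac{\partial H}{\partial\tau_e}=\frac{P_\tau(v(e))}{\tau_{v(e)}}\,a_e,\qquad \sum_{e:\,v(e)=v}P_\tau(e)\,a_e=0. \tag{3}$$
The second follows from the definition of $a_e$. On $\mathcal P^\circ$ the derivative equals $a_e$. Hence $H$ is 1-Lipschitz on $\mathcal P$, as is the mean of any other function with values in $[0,1]$.

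For $x\in\mathcal P^\circ$ and $u\in\mathbb R^{\mathcal A}$, define
$$|u|_x^2=\sum_e x_e\Big(\frac{u_e}{x_e}-\frac{u_{v(e)}}{x_{v(e)}}\Big)^2=\sum_e\frac{u_e^2}{x_e}-\sum_v\frac{u_v^2}{x_v},\qquad g(x)=E_x\big[(f(w)-H(x))\,w\big].$$
The vector $g$ is a flow of value zero. It satisfies $|g_e|\le x_e$ and $g_e/x_e-g_{v(e)}/x_{v(e)}=a_e$. By (3), the associated inner product satisfies $\langle g,u\rangle_x=\sum_ea_eu_e$, so $g$ is the gradient of $H$ in the Fisher metric. Moreover,
$$|g(x)|_x^2=\sigma^2(x):=\sum_{e:\,x_e>0}x_ea_e^2 .$$
The last expression is continuous on all of $\mathcal P$. A *critical value* is a value $H(x)$ with $x\in\mathcal P$ and $\sigma(x)=0$.

**Lemma 3.1.** There are finitely many critical values. If $y$ is a local minimum of $H$ on $\mathcal P$, then $H$ is constant and $\sigma=0$ on the smallest face containing $y$.

**Proof.** The relative interior of a face consists of the unit flows with a given support. There $H$ and $\sigma^2$ are rational functions, and by (3) the differential of $H$ vanishes wherever $\sigma=0$. The set of critical values is therefore null by Sard's theorem, and semialgebraic by the Tarski–Seidenberg theorem [1]. So it is finite.

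Parametrize the face of $y$ by the vectors $p_v$ of transition probabilities at its nodes. Then $H$ is a polynomial that is affine in each $p_v$. For small perturbations $u_v$, the average of $H$ over the points $(p_v\pm u_v)_v$, with all choices of signs, equals $H(y)$. Each term is at least $H(y)$, so all terms equal $H(y)$. The polynomial is thus constant. Consequently $f$ is constant on the paths of the face, and all $a_e$ vanish there. □

Following Freidlin and Wentzell [6], we measure the difficulty of a transition by an action. For $x,y\in\mathcal P^\circ$, let
$$L(x,y)=\inf\frac12\int\big(|\varphi'|_\varphi^2+\sigma^2(\varphi)\big)\,dt.$$
The infimum runs over piecewise $C^2$ curves in $\mathcal P^\circ$ from $x$ to $y$ of any finite duration. The function $L$ is symmetric and obeys the triangle inequality. Put
$$V(x,y)=\inf\frac14\int|\varphi'+g(\varphi)|_\varphi^2\,dt=\frac12\big(L(x,y)+H(y)-H(x)\big). \tag{4}$$

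The segment from $x$ to $y$ can be traversed in time $t_0$ by the following curve:
$$\varphi(t)=x\cos^2\frac{\pi t}{2t_0}+y\sin^2\frac{\pi t}{2t_0},\qquad\text{for which}\quad \sum_e\frac{(\varphi_e')^2}{\varphi_e}\le\frac{\pi^2\|x-y\|}{t_0^2}. \tag{5}$$
The inequality uses $\varphi_e\ge\sin^2(\cdot)\cos^2(\cdot)\,|x_e-y_e|$. Optimizing $t_0$ yields
$$L(x,y)\le\pi\|x-y\|^{1/2}\max_{[x,y]}\sigma. \tag{6}$$
Thus $L$ and $V$ extend to Hölder continuous functions on $\mathcal P\times\mathcal P$. The triangle inequality, (6), and the relation between $V$ and $L$ remain valid. We say that $x$ *drains to* $y$ if $V(x,y)=0$.

**Lemma 3.2.** The bottoms are disjoint and finite in number. Each bottom $B$ contains a path, and $L=0$ on $B\times B$. Every point of $\mathcal P$ drains to a bottom.

**Proof.** Disjointness is immediate. A sublevel set of $H$ is semialgebraic, so it has finitely many components [1]. Hence every point of a bottom is a local minimum. By Lemma 3.1, a bottom is then a connected union of closed faces on which $\sigma=0$. With (6), this proves all but the last assertion.

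Given $x$, let $R$ be the set of minimizers of $H$ on the compact set $\{y:V(x,y)=0\}$, and let $h$ be the minimum. We claim that every $y\in R$ is a local minimum of $H$ on $\mathcal P$.

Otherwise there are points $y_k\in\mathcal P^\circ$ with $y_k\to y$ and $H(y_k)<h$. The solution of $\varphi'=-g(\varphi)$ starting at $y_k$ stays in $\mathcal P^\circ$, has zero action, and satisfies $dH/dt=-\sigma^2$. It therefore has an accumulation point $z_k$ with $\sigma(z_k)=0$ and $V(y_k,z_k)=0$. The value $H(z_k)$ is at most the largest critical value below $h$. A limit point $z$ of $(z_k)$ then satisfies $V(y,z)=0$ and $H(z)<h$, a contradiction.

Let $B$ be a component of $\{H\le h\}$ that meets $R$. If $y'\in B$ is close enough to $y\in R\cap B$, then $y'$ is also a local minimum, and its smallest face contains $y$. Lemma 3.1 and (6) give $y'\in R$. Thus $R\cap B$ is open and closed in $B$. It follows that $B\subset R$, and $B$ is a bottom. □

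Let $\mathcal B$ be the set of bottoms and $M=|\mathcal B|$. The values $H(B)$, $V(B,B')$ and $\Gamma(B,B')$ are well defined, and $\Gamma(B,B')>H(B)$ for $B'\ne B$.

**Lemma 3.3.** For a nonempty proper subset $A$ of $\mathcal B$, let $\Gamma_A=\min_{B\in A,\,B'\notin A}\Gamma(B,B')$. There are $B\in A$ and $B'\notin A$ with $H(B)+V(B,B')\le\Gamma_A$.

**Proof.** Some component of $\{H\le\Gamma_A\}$ contains a bottom in $A$ and a bottom outside $A$. Its points that drain to a bottom in $A$, and those that drain to a bottom outside $A$, form two nonempty closed sets covering it. By connectedness, one of its points $z$ drains both to some $B\in A$ and to some $B'\notin A$. By (4), $V(B,z)=H(z)-H(B)$. Hence $V(B,B')\le H(z)-H(B)\le\Gamma_A-H(B)$. □

## 4 Description by Stochastic Processes

Let $x(n)\in\mathcal P^\circ$ have coordinates $P_{\tau(n)}(e)$. Then $P_{x(n)}=P_{\tau(n)}$. Put $H_n=H(x(n))$, and let $\mathcal F_n$ be the history before iteration $n$.

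We say that a statement holds *eventually* if it holds for all sufficiently large $n$, provided that, in the case $\alpha=0$, the constant $\kappa$ is small enough. The bound on $\kappa$ may depend on the instance, on $S,b,c$, and on the tolerances in the statement. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on the graph and on $S$. All error terms are uniform in the history.

We abbreviate $\rho_n,\delta_n,\beta_n,\tau_{min}(n)$ by $\rho,\delta,\beta,\epsilon$. By (2),
$$\epsilon=o(\delta^2),\qquad \rho^{1/3}=o(\delta),\qquad \frac1{\rho\delta}=o(\log^2n),\qquad\text{and eventually }\ \rho\le\epsilon. \tag{7}$$

**Lemma 4.1.** Eventually, for $|k-n|\le\lceil\log^2n\rceil$, we have $\tau_e(k)\ge\epsilon/2$ and
$$\tau(k+1)=(1-\rho)\tau(k)+\rho U(k)+O(\rho\epsilon), \tag{8}$$
where $U(k)$ may be computed with $\delta$ in place of $\delta_k$. Moreover, $\tau(n)=Zx(n)+O(\epsilon)$ for some $Z\in[1-\delta,1]$.

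**Proof.** The maximum in (1) adds at most $\rho_k\tau_{min}(k)$ to a coordinate. The parameters vary by $o(\rho\epsilon)$ in the given window, and all pheromone values are at most one. This gives (8).

Iterate (8) over the $\lceil\log^2n\rceil$ iterations before $n$. The earlier pheromone contributes $o(\epsilon)$, and each $U(k)$ is a flow with value in $[1-\delta,1]$. So $\tau=\tau(n)$ is within $O(\epsilon)$ of a flow of some value $Z\in[1-\delta,1]$.

The relation $\tau_v=ZP_\tau(v)+O(\epsilon)$ therefore holds at the start node. Multiplication by $\tau_e/\tau_v$ carries it from a node to its outgoing arcs. Approximate flow conservation carries it from the incoming arcs of a node to the node. Induction in topological order completes the proof. □

The next lemma explains the name of $\beta$.

**Lemma 4.2.** Eventually, $|H_{n+1}-H_n|\le C\rho$, and for $0<\theta\le1$,
$$E\big[e^{\theta\beta(H_{n+1}-H_n)}\mid\mathcal F_n\big]\le1-2S\theta\delta^2\big[(1-\theta-C\delta)\,\sigma^2(x(n))-o(1)\big]. \tag{9}$$

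**Proof.** Consider the convex set of vectors with entries at least $\epsilon/4$ that are within $O(\epsilon)$ of a flow of value in $[1/2,2]$. On this set, the preceding induction shows that $q_v=P_\tau(v)/\tau_v$ is bounded. By (3), so is the Euclidean gradient $\nabla H$. This proves the first assertion.

Let $\tau=\tau(n)$ and $U=U(n)$. Since $H$ is invariant under scaling,
$$H_{n+1}-H_n=H\Big(\tau+\frac\rho{1-\rho}U\Big)-H(\tau)+O(\rho\epsilon)=\rho\,\nabla H(\tau)\cdot U+R,$$
where $|R|\le C\rho$. With probability $1-O(\rho^{1/3})$, every non-terminal node visited by an ant has $\tau_v\ge\rho^{1/3}$. In that case the second derivative of $t\mapsto H(\tau+tU)$ is $O(\rho^{-2/3})$, because only the transition probabilities at visited nodes change. Hence $E|R|=O(\rho^{4/3}+\rho\epsilon)=o(\rho\delta)$.

Put $\Lambda(w)=\nabla H(\tau)\cdot w=\sum_{e\in w}q_{v(e)}a_e$. By (3), the contributions of the nodes, taken in topological order, are martingale differences under $P_\tau$. Also
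$$P_\tau(v)\,|q_v-1/Z|=q_v\,|P_\tau(v)-\tau_v/Z|=O(\epsilon).$$
Therefore $E\Lambda=0$ and
$$E[f\Lambda]=\sum_eq_{v(e)}P_\tau(e)a_e^2=\frac{\sigma^2}Z+O(\epsilon),\qquad E\Lambda^2=\sum_eq_{v(e)}^2P_\tau(e)a_e^2=\frac{\sigma^2}{Z^2}+O(\epsilon).$$
Now $\nabla H\cdot U$ is the average of $S$ independent copies of $(1-\delta\xi)\Lambda(w)$. Thus, given $\mathcal F_n$,
$$E(H_{n+1}-H_n)\le-\rho\delta\,(\sigma^2-o(1)),\qquad E(H_{n+1}-H_n)^2\le\frac{\rho^2}S\big((1+C\delta)\sigma^2+o(1)\big).$$
Since $\rho\beta=2S\delta$, the exponent $y$ in (9) is $O(\delta)$. The bound $e^y\le1+y+(1+C\delta)y^2/2$ gives (9). □

**Lemma 4.3.** For every $\eta>0$ there is $\zeta\in(0,\min(\eta,c))$ such that eventually, for all $h$,
$$P\big(H_k\ge h\text{ for some }k\in[n,\,n+3e^{\zeta\beta}]\ \big|\ \mathcal F_n\big)\le e^{-\beta(h-H_n-\eta)}.$$

**Proof.** We may assume $H_n<h\le1$. Let $M_0$ be the number of critical values, and put $\zeta=\min(\eta,c,1)/(4M_0+4)$ and $\lambda=(1-\zeta)\beta$.

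Delete from $[H_n,h]$ the open $\zeta$-neighborhoods of the critical values. At most $M_0+1$ intervals $[h_i,h_i']$ remain, of total length at least $h-H_n-2M_0\zeta$. By compactness, $\sigma^2$ is bounded away from zero where $H$ is outside these neighborhoods. So by (9), $e^{\lambda H_k}$ is eventually a supermartingale as long as $H_k$ stays in one of the intervals.

To reach $h$, the process must cross the intervals one after another. Crossing number $i$ begins at a time $k_i$ with $H_{k_i}\in[h_i,h_i+C\rho]$ and reaches $h_i'$ without falling below $h_i$. Fix the times $k_i$. Optional stopping, applied to each crossing in turn, bounds the probability by $\prod_ie^{-\lambda(h_i'-h_i-C\rho)}$. There are at most $(4e^{\zeta\beta})^{M_0+1}$ choices of these times. The total loss in the exponent is at most $\beta((3M_0+2)\zeta+o(1))$, which is less than $\eta\beta$. □

The lower bound has to hold uniformly up to the boundary of $\mathcal P$, where the sampling noise degenerates.

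**Lemma 4.4.** Let $\eta,r>0$. Eventually, for all $z\in\mathcal P$,
$$P\big(\|x(k)-z\|<r\text{ for some }k\in[n,\,n+\log^2n]\ \big|\ \mathcal F_n\big)\ge e^{-\beta(V(x(n),z)+\eta)}.$$

**Proof.**

(a) *A change of measure.* Take a small $\gamma<r/2$ and a finite $\gamma$-dense subset of $\mathcal P$ contained in $\mathcal P^\circ$. For each pair $y,y'$ of its points, fix a curve whose action in (4) is at most $V(y,y')+\gamma$.

Choose such points $y,y'$ within $\gamma$ of $x(n)$ and $z$, respectively. Let $\varphi$ run from $x(n)$ to $y$ by (5) with $t_0=\sqrt\gamma$, and then follow the fixed curve to $y'$. Put
$$\varphi_k=\varphi(k\rho\delta),\qquad \psi_k=\varphi_k+(\varphi_{k+1}-\varphi_k)/\rho .$$
By (7), the curve takes fewer than $\log^2n$ steps. Its speed is bounded, and its coordinates are bounded away from zero whenever they decrease. Both bounds are uniform, because the family of fixed curves is finite. Hence eventually $\psi_k\in\mathcal P$.

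Let $\tilde P$ be the law under which the ants of iteration $n+k$ draw their paths independently from $P_{\psi_k}$. The observations and the update are unchanged. Its relative entropy with respect to the true law is
$$I=S\sum_k\tilde E\,\mathrm{KL}_k,\qquad \mathrm{KL}_k=\mathrm{KL}\big(P_{\psi_k}\,\|\,P_{\tau(n+k)}\big).$$
With $D(p,q)=p\log(p/q)-p+q\ge0$, we have
$$\mathrm{KL}(P_\psi\|P_\tau)=\sum_eD(\psi_e,\tau_e)-\sum_vD(\psi_v,\tau_v)\le\sum_e\frac{(\psi_e-\tau_e)^2}{\tau_e}. \tag{10}$$
Also $\mathrm{KL}_k\le C\log(1/\epsilon)=o(\beta)$ always. We may therefore ignore the boundedly many steps at corners of $\varphi$.

Define $X_0=Z\varphi_0$ and $X_{k+1}=(1-\rho)X_k+\rho U(n+k)$, with $U$ computed using $\delta$. By Lemma 4.1, $\tau(n+k)=X_k+O(\epsilon)$. Since $\varphi_{k+1}=(1-\rho)\varphi_k+\rho\psi_k$, the mean $m_k=\tilde EX_k$ is
$$m_k=\varphi_k-(1-\rho)^k(1-Z)\varphi_0-\delta\sum_{i<k}\rho(1-\rho)^{k-1-i}E_{\psi_i}[f(w)w]. \tag{11}$$
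In particular, $(1-\delta)\varphi_k\le m_k\le\varphi_k$ in every coordinate.

(b) *The initial segment.* Fix a step $k$ of this segment and an arc, and suppress both indices. By (5), the derivative of $\sqrt{\varphi}$ is at most $\pi/2$ in absolute value. Hence $(\psi-\varphi)^2\le C\delta^2(\varphi+\epsilon)$.

Under $\tilde P$, the variable $X$ is a nonnegative constant plus a sum of independent variables with values in $[0,\rho]$. Thus $\mathrm{Var}\,X\le\rho m$, and Chernoff's bound gives
$$\tilde P(X\le m/2)\le e^{-m/(8\rho)}\le e^{-\varphi/(16\epsilon)}.$$
The variance bound implies $\tilde E(\psi-\tau)^2\le C(\delta^2+\epsilon)(\varphi+\epsilon)$. If $X>m/2$, then $\tau\ge(\varphi+\epsilon)/C$. If $X\le m/2$, then
$$(\psi-\tau)^2/\tau\le C(\varphi+\epsilon)(\varphi+\epsilon+\delta^2)/\epsilon.$$
So each case contributes at most $C(\delta^2+\epsilon)$ to $\tilde E[(\psi-\tau)^2/\tau]$. By (7) and (10), $\tilde E\,\mathrm{KL}_k\le C\delta^2$. The segment has at most $\sqrt\gamma/(\rho\delta)$ steps, and it contributes at most $C\sqrt\gamma\,\beta$ to $I$. This constant $C$ does not depend on $\gamma$.

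(c) *The fixed curve.* In this part, the constants in $O(\cdot)$ may depend on the finite family of curves, which lies in a compact subset of $\mathcal P^\circ$. Eventually $(1-\rho)^k\le e^{-\sqrt\gamma/\delta}\le\delta$. Also $\psi_i=\varphi_k+O(\delta+(k-i)\rho\delta)$. So (11) gives
$$m_k=(1-\delta H(\varphi_k))\,\varphi_k-\delta g(\varphi_k)+O(\delta^2).$$
By Hoeffding's inequality, a coordinate of $X_k-m_k$ exceeds $\delta\beta^{-1/5}$ in absolute value with probability at most $2\exp(-\delta\beta^{3/5}/S)$. This is smaller than every power of $1/\beta$, so these events contribute $o(1)$ to $I$. Outside them,
$$\frac{\tau(n+k)}{1-\delta H(\varphi_k)}=\varphi_k-\delta g(\varphi_k)+O(\delta^2)+o(\delta),\qquad \psi_k=\varphi_k+\delta\varphi'(k\rho\delta)+O(\delta^2).$$
Scaling does not change $P_\tau$. Expanding the equality in (10) to second order therefore yields
$$\mathrm{KL}_k=\frac{\delta^2}2\Big(|\varphi'+g(\varphi)|_\varphi^2\big|_{t=k\rho\delta}+O(\delta)+o(1)\Big).$$
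The sum over $k$ is a Riemann sum of mesh $\rho\delta$, and $S\delta/(2\rho)=\beta/4$. Using part (b) and the Hölder continuity of $V$, we obtain
$$I\le\beta\big(V(x(n),z)+C\sqrt\gamma+O(\delta)+o(1)\big).$$

(d) *Conclusion.* By part (c) and Lemma 4.1, the event $G$ that the process ends within distance $r$ of $z$ has $\tilde P(G)=1-o(1)$. Relative entropy does not increase when only the occurrence of $G$ is observed. Hence $I\ge\tilde P(G)\log(1/P(G))-\log2$. Choosing $\gamma$ small proves the lemma. □

We now reduce the process to the finite set $\mathcal B$. Fix $\eta>0$ smaller than all numbers $\Gamma(B,B')-H(B)$ with $B\ne B'$. Take $\zeta$ from Lemma 4.3, applied with $\eta/2$. Choose $r\le\eta/4$ so small that the open $r$-neighborhoods $N(B)$ of the bottoms are disjoint, and that $V(x,B')\le V(B,B')+\eta/4$ for $x\in N(B)$.

Starting from a large $n_0$, put
$$\beta(j)=\beta_{n_j},\qquad n_{j+1}=n_j+\lceil e^{\zeta\beta(j)}\rceil,\qquad K_j=e^{\eta\beta(j)}.$$
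Since $n_j=e^{c\beta(j)}$ and $\zeta<c$, we have $\beta(j+2)-\beta(j)=o(1)$. Let $\nu_j$ be the first time $n\ge n_j$ at which $x(n)$ lies in some $N(B)$. Set $Y_j=B$ if $\nu_j\le(n_j+n_{j+1})/2$, and $Y_j=\dagger$ otherwise. From here on, "eventually" refers to $n_0$.

**Lemma 4.5.** Eventually, $P(Y_j=\dagger\mid\mathcal F_{n_j})\le\exp(-e^{\zeta\beta(j)/3})$. On $\{Y_j=B\}$, conditionally on $\mathcal F_{\nu_j}$, we have for all $h$ and all $B'\ne B$
$$P\big(H_k\ge h\text{ for some }k\in[\nu_j,n_{j+2}]\big)\le K_je^{-\beta(j)(h-H(B))}, \tag{12}$$
$$K_j^{-1}e^{-\beta(j)V(B,B')}\le P(Y_{j+1}=B')\le K_je^{-\beta(j)(\Gamma(B,B')-H(B))}. \tag{13}$$

**Proof.** Every point drains to a bottom. By Lemma 4.4 with tolerance $\zeta/2$, the process therefore enters some $N(B)$ within $\log^2n$ iterations with probability at least $e^{-\zeta\beta/2}$, from any state. Repeated trials give the first assertion. Inequality (12) follows from Lemma 4.3.

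By Lemma 4.1, the steps of $x(n)$ are eventually shorter than $r$. Joining successive points by segments shows that a passage from $N(B)$ to $N(B')$ requires $H_k\ge\Gamma(B,B')-r$ at some time. Lemma 4.3 thus bounds the probability of any visit to $N(B')$ during $[\nu_j,n_{j+2}]$ by the right side of (13).

For the left side, apply Lemma 4.4 with tolerance $\eta/4$ to reach $N(B')$ before $n_{j+1}$. After that, the estimates just proved show that, with probability $1-o(1)$, no other neighborhood is visited up to $n_{j+2}$ and $Y_{j+1}\ne\dagger$. □

The process $(Y_j)$ need not be Markovian, and its transition probabilities are known only through (13). We therefore bound the probabilities of all sets of bottoms at once. Balancing flows across cuts is familiar from annealing theory [4], and simultaneous bounds for all sets from Lovász and Simonovits [13].

For $B\in\mathcal B$, let $\omega(B)=M^k$, where $k$ is the number of bottoms strictly higher than $B$. Let $J=1+\sum_B\omega(B)$. Note that
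$$\omega(B)\ge1+\sum_{B':\,H(B')>H(B)}\omega(B'). \tag{14}$$

**Lemma 4.6.** Let $\mathcal K\subset\mathcal B$ and $\ell\in[0,1]$. Suppose that for every $B\in\mathcal K$ with $H(B)>\ell$ there is a bottom $B'$ with
$$H(B')\le\ell,\qquad \Gamma(B,B')<H(B)+c. \tag{15}$$
Let $\mu_j(B)$ be the probability that $Y_j=B$ and $Y_0,\dots,Y_j\in\mathcal K\cup\{\dagger\}$. If $\eta$ is small enough, then eventually
$$\mu_j(B)\le C_0K_j^{3J}e^{-\beta(j)(H(B)-\ell)}\qquad(B\in\mathcal K,\ j\ge0),$$
with $C_0$ independent of $j$. If we condition on a history with $x(n_0)\in N(B_0)$ and $H(B_0)\le\ell$, we may take $C_0=1$.

**Proof.**

(a) *A comparison function.* Write $\beta=\beta(j)$, $K=K_j$ and $\pi(B)=e^{-\beta(H(B)-\ell)}$. The assertion is trivial outside $\mathcal K_+=\{B\in\mathcal K:H(B)>\ell\}$. List a set $A\subset\mathcal K_+$ as $B_1,B_2,\dots$ in order of nondecreasing $H$, and define
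$$\Psi_j(A)=\sum_i\pi(B_i)\,K^{3(J-\omega(B_1)-\dots-\omega(B_i))}.$$
The order of ties is irrelevant. For $B\in A$, let
$$J(B,A)=J-\sum_{B'\in A:\,H(B')\le H(B)}\omega(B')\ \ge1 .$$
Take $3J\eta$ smaller than every positive difference between heights of bottoms. Listing $B$ last among its ties then shows that
$$\Psi_j(A)-\Psi_j(A\setminus\{B\})=(1+o(1))\,\pi(B)K^{3J(B,A)}, \tag{16}$$
since all later terms are $o(\pi(B))$. Furthermore,
$$J(B',A\cup\{B'\})\le J(B,A)-1\qquad(B\in A,\ B'\in\mathcal K_+\setminus A). \tag{17}$$
This is immediate if $H(B')\ge H(B)$, and it follows from (14) otherwise.

(b) *The induction.* We prove that $\mu_j(A)\le C_0\Psi_j(A)$ for all $A\subset\mathcal K_+$, which implies the lemma. For $j=0$ this holds with a large $C_0\ge1$, and with $C_0=1$ in the conditioned case.

Assume it for $j$, fix $A\ne\emptyset$, and put $\Delta=C_0\Psi_j(A)-\mu_j(A)\ge0$. By (15), $A\ne\mathcal B$. Take $B\in A$ from Lemma 3.3, and write $p=J(B,A)$. Apply the induction hypothesis to $A\setminus\{B\}$ and to $A\cup\{B'\}$. With (16) and (17), it gives
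$$\mu_j(B)\ge\tfrac12C_0\pi(B)K^{3p}-\Delta,\qquad \mu_j(B')\le2C_0\pi(B')K^{3p-3}+\Delta\quad(B'\in\mathcal K\setminus A).$$
For $B'\notin\mathcal K_+$, the second bound holds simply because $\pi(B')\ge1$.

By (13), the process leaves $A$ from $B$ with probability at least $q=K^{-1}e^{-\beta(\Gamma_A-H(B))}$. It enters $A$ from $B'$ with probability at most
$$q(B')=K\sum_{B''\in A}e^{-\beta(\Gamma(B',B'')-H(B'))}.$$
All these numbers are $o(1)$, and
$$\mu_{j+1}(A)\le C_0\Psi_j(A)-\Delta-q\,\mu_j(B)+\sum_{B'\in\mathcal K\setminus A}q(B')\mu_j(B')+P(Y_j=\dagger).$$
After inserting the two bounds, the coefficient of $\Delta$ is $-1+o(1)$, and we drop this term. We obtain
$$\begin{aligned}\mu_{j+1}(A)&\le C_0\Psi_j(A)-C_0K^{3p}e^{-\beta(\Gamma_A-\ell)}\Big(\frac1{2K}-\frac{2M^2}{K^2}\Big)+P(Y_j=\dagger)\\&\le C_0\big(\Psi_j(A)-e^{-\beta(\Gamma_A-\ell)}\big).\end{aligned}\tag{18}$$

(c) *The effect of cooling.* Let $h_A=\min_{B'\in A}H(B')$. Since $\beta(j+1)-\beta(j)\le(2/c)\,e^{(\zeta-c)\beta}$ and $\zeta<\eta$,
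$$\Psi_j(A)-\Psi_{j+1}(A)\le const\cdot e^{-\beta(h_A+c-\ell-(3J+1)\eta)}.$$
By (15), $\Gamma_A<h_A+c$. For small $\eta$, the right side is therefore eventually less than $e^{-\beta(\Gamma_A-\ell)}$. With (18), this completes the induction. □

## 5 Results

In Theorems 5.1 and 5.2, the algorithm is run with scheme (2) on an instance as in Definition 2.1. If $\alpha>0$, then $\kappa$ is arbitrary. If $\alpha=0$, the assertions are made for all $\kappa$ below a positive bound that depends on the instance and on $S,b,c$.

**Theorem 5.1.** Let $c>d^*$. Then $H_n\to f^*$ in probability, and the probability that a given ant traverses an optimal path in iteration $n$ tends to one. If $\alpha>0$, then moreover, for every $h>0$,
$$P(H_n\ge f^*+h)\le n^{-h/c+o(1)}. \tag{19}$$

**Proof.**

(a) Every bottom contains a path, and every optimal path lies in a bottom. Since $c>d^*$, condition (15) holds with $\mathcal K=\mathcal B$ and $\ell=f^*$. For $n_{j+1}\le n\le n_{j+2}$, Lemma 4.6 and (12) give
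$$\begin{aligned}P(H_n\ge f^*+h)&\le P(Y_j=\dagger)+\sum_B\mu_j(B)\,K_je^{-\beta(j)(f^*+h-H(B))}\\&\le const\cdot n^{-(h-(3J+1)\eta)/c}.\end{aligned}\tag{20}$$
The number $J$ does not depend on $\eta$. If $\alpha>0$, we may take $\eta$ arbitrarily small, and (19) follows.

(b) If $\alpha=0$, then $\eta$ has to be fixed before $\kappa$, and small values of $h$ need a further argument. We may assume that $f$ is not constant. Every $f(w)$ is a critical value. Let $f^*+2\gamma$ be the least critical value above $f^*$, and choose $\eta$ with $(3J+1)\eta<\gamma/2$.

Put $n'=n-\lceil\log^2n\rceil$, and let $G_k$ be the event that $H_i<f^*+\gamma$ for $n'\le i\le k$. By (20) and the union bound, $P(G_n)\to1$.

Fix $h\in(0,\gamma)$. Let $\lambda=\beta_n/2$ and $u_k=E[e^{\lambda(H_k-f^*)};G_k]$. On $\{f^*+h/2\le H\le f^*+\gamma\}$, the function $\sigma^2$ is bounded away from zero. Suppose that $C\kappa<1/4$ in (9), a condition that does not involve $h$. Then there is a constant $q>0$ such that, for large $n$,
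$$u_{k+1}\le(1-q)u_k+Ce^{\lambda h/2}\qquad(n'\le k<n).$$
Since $(1-q)^{n-n'}e^{\lambda\gamma}\to0$, we get $u_n\le const\cdot e^{\lambda h/2}$. By Markov's inequality, $P(H_n\ge f^*+h,\ G_n)\to0$.

(c) In both cases $H_n\to f^*$ in probability. Given $\mathcal F_n$, the probability of a non-optimal path is at most $H_n-f^*$ divided by the least positive value of $f-f^*$. Bounded convergence gives the assertion about the ant. □

**Remark 2.** The bound (19) is the Boltzmann factor $e^{-\beta_nh}$, up to the term $o(1)$. If $\alpha>0$ and the optimal path $w^*$ is unique, Lemma 4.1 also gives $\tau(n)\to w^*$ in probability.

**Corollary.** With a single ant and, for large $n$,
$$\delta_n=(\log n)^{-1/3},\qquad\rho_n=2(\log n)^{-4/3},\qquad\tau_{min}(n)=1/\log n,$$
the assertions of Theorem 5.1 hold, with $c=1$, on every instance. If $f$ is a sum of arc costs, Theorem 5.1 applies for every $c>0$.

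**Proof.** We have $\Gamma\le1$, and $f(w)>0$ for non-optimal $w$. Hence $d^*<1$. For a sum of arc costs, $H$ is linear on $\mathcal P$, so $d^*=0$. □

**Theorem 5.2.** Let $c<d^*$. Then $\liminf_nH_n>f^*$ with positive probability. In particular, the probability that a given ant traverses an optimal path has limit superior less than one.

**Proof.**

(a) Let $w$ attain the maximum in Definition 3.1, and put $h=f(w)+d^*$. Let $G$ be the component of $\{H<h\}$ that contains $w$. It is relatively open in $\mathcal P$ and hence path connected. So $\Gamma(x,y)<h$ for $x,y\in G$, and $G$ contains no optimal path.

On the relative boundary of $G$ we have $H=h$. Therefore $H$ attains a minimum on $G$, and it does so on a bottom $B_0\subset G$. As $B_0$ contains a path, $f^*<H(B_0)\le f(w)<h-c$.

Let $\mathcal K$ be the set of bottoms contained in $G$, and put
$$\ell=\max\Big(H(B_0),\ \max_{B\in\mathcal K}\Gamma(B,B_0)-c\Big).$$
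Then $\ell<h-c$, and (15) holds with $B'=B_0$. Choose $\eta$ small enough for Lemma 4.6 and such that $h-\ell-(3J+2)\eta>c$.

(b) With positive probability, all ants traverse one fixed path of $B_0$ during the $\lceil\log^2n_0\rceil$ iterations before $n_0$. For large $n_0$, this implies $x(n_0)\in N(B_0)$ by Lemma 4.1. We condition on such a history.

As long as $H_n<h-\eta$, the process stays in $G$, and every bottom whose neighborhood it visits belongs to $\mathcal K$. Indeed, $H$ is 1-Lipschitz, and both the steps and $r$ are smaller than $\eta$.

Suppose that no $Y_j$ equals $\dagger$ and that the level $h-\eta$ is reached after $n_0$. The first such time lies in some interval $(\nu_j,\nu_{j+1}]$, and then $Y_0,\dots,Y_j\in\mathcal K$. By (12) and Lemma 4.6 with $C_0=1$, the probability of ever reaching this level is at most
$$\sum_{j\ge0}\Big(\exp\big(-n_j^{\zeta/(3c)}\big)+M\,n_j^{-(h-\ell-(3J+2)\eta)/c}\Big).$$
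This is bounded by the tail from $n_0$ of a convergent series, so it is less than one for large $n_0$. With positive probability, therefore, $H_n\ge H(B_0)>f^*$ for all $n\ge n_0$.

Given $\mathcal F_n$, an ant chooses a non-optimal path with probability at least $H_n-f^*$. Fatou's lemma gives the last assertion. □

**Remark 3.** For $\alpha>0$, both theorems also hold with the deposit $1/(1+\delta_n\xi)$. Up to a common factor, this is the reciprocal-cost rule of [5] for costs shifted by $1/\delta_n$. The deposit lies in $[1-\delta,1]$ and equals $1-\delta\xi+O(\delta^2)$. It changes the drift in Lemma 4.2 by $o(\rho\delta)$ and the mean (11) by $O(\delta^2)$, and it preserves $(1-\delta)\varphi_k\le m_k\le\varphi_k$. The proofs already allow for these errors.

For a comparison with Simulated Annealing, encode $\{0,1\}^m$ by a chain of $m$ pairs of parallel arcs. Then $\mathcal P$ is the cube $[0,1]^m$, and $H$ is the multilinear extension of $f$.

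Let $d_k$ be the least $d$ such that every string $w$ can reach an optimum by moves that flip at most $k$ bits, through strings of cost at most $f(w)+d$. By Hajek's theorem [11], Simulated Annealing with these moves and temperature $c/\log n$ converges in probability to the optimal set, from every start, if and only if $c\ge d_k$.

**Theorem 5.3.** Every cost function on $\{0,1\}^m$ satisfies $d^*\le d_1$. For even $m$ and $1\le k\le m/4$, there is a cost function with
$$d_k=\frac12,\qquad d^*\le\frac{k}{2\sqrt m}.$$

**Proof.** The first assertion holds because $H$ is affine along the edges of the cube.

Let $|w|$ be the number of ones in $w$. Put $f(w)=1/2$ if $|w|<m/2$, $f(w)=1$ if $m/2\le|w|<m/2+k$, and $f(w)=0$ otherwise. Moves of at most $k$ bits cannot skip the middle region, so $d_k=1/2$.

Only strings of cost $1/2$ can contribute to $d^*$. From such a string, move along edges to $(0,\dots,0)$ at height $1/2$, and then along the diagonal $(p,\dots,p)$ to $(1,\dots,1)$. On the diagonal, $|w|$ is binomially distributed. For $m/2\le i\le3m/4$ and all $p$, Stirling's formula gives
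$$P(|w|=i)\le\sqrt{\frac m{2\pi i(m-i)}}\le\frac1{\sqrt m}.$$
Hence $H\le1/2+k/(2\sqrt m)$ along the whole route. □

## 6 Conclusion

On acyclic construction graphs, and with deposits that depend weakly on the cost, the Ant System needs no stored solution to converge to a global optimum. Its own sampling noise acts as a temperature $\rho_n/(2S\delta_n)$, and the critical cooling constant is the depth of the mean cost landscape. Bounded, unbiased observation noise does not change this constant. Because the pheromone can move through the interior of $\mathcal P$, thin barriers are averaged out, and the colony can tolerate much faster cooling than Simulated Annealing.

The results are asymptotic for a fixed instance and give no running time bound in terms of its size. The borderline case $c=d^*$ remains open. The proof also does not cover deposits whose spread is not small, or construction graphs in which the feasible arcs depend on earlier moves. For these, the first question is whether the pheromone still favors the optimal paths at low temperature.
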